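# Exact Worst-Case Identifiability of DOAs Using a Uniform Linear Vector Sensor Array

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how many narrowband, fully polarized sources a linear equally spaced array of $M$ six-component electromagnetic vector sensors is guaranteed to identify from noise-free data. The spacing is at most half a wavelength, with the endfire directions excluded at exactly half a wavelength. The sources make distinct angles with the array axis; their directions-of-arrival (DOAs) and polarizations are otherwise arbitrary. Every such set of $K$ sources with a signal matrix of rank $\eta$ is identifiable if and only if $2K\le\sigma+\eta-1$. Here $\sigma=2M+1$ for odd $M$, while for even $M$ it is $2M$ or $2M+1$, depending on the spacing. The guaranteed number is thus exactly $M$ for fully coherent sources, and $2M-1$ or $2M$ for noncoherent ones. No other linear array improves on it by more than one source. An explicit procedure recovers any $M$ such sources from one snapshot. At half-wavelength spacing, the CANDECOMP/PARAFAC decomposition of the data can lose uniqueness with only $\lceil 4M/3\rceil+1$ noncoherent sources.

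**Index Terms**—CANDECOMP/PARAFAC uniqueness, coherent signals, identifiability, polarization, vector sensor array processing.

## I. INTRODUCTION

A complete electromagnetic vector sensor measures the six components of the field at one point [1]. A line of such sensors can therefore estimate two-dimensional DOAs, and can resolve more sources than it has sensors. How many it resolves with certainty is governed by the shortest linear relations among its steering vectors [2], [3].

Tan, Ho, and Nehorai showed that any three steering vectors of one sensor with distinct DOAs are independent, whereas four need not be [4]. They also related the problem for an array to that for the underlying scalar array [5]. Following [6], Guo, Miron, Brie, Zhu, and Liao [7] treated the data as a CANDECOMP/PARAFAC (CP) model $(\mathbf A\odot\mathbf B)\mathbf S^T$. The three factors contain the spatial phases, the sensor responses, and the waveforms. When any $M$ columns of $\mathbf A$ are independent, their sufficient condition for noncoherent sources is

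$$K\le M+\operatorname{rank}(\mathbf B)-2. \tag{1}$$

For coherent sources on a linear equally spaced (LES) array, their analysis of polarization smoothing [8] gives

$$K\le\min\{M,\ k_{\mathbf B}+\operatorname{rank}(\mathbf S)\}-1, \tag{2}$$

where $k_{\mathbf B}$ is the Kruskal rank. The right side of (1) is at most $M+4$, and [7] points out the gap to the necessary condition $K<3M$.

CP uniqueness conditions have since been relaxed [9], [10] and adapted to Vandermonde factors [11]. These conditions either require rank tests on the unknown loading matrices or hold for generic parameters. Recent source counts for polarized arrays rest on the dimension of the noise subspace [12] or on Kruskal's condition [13]. Worst-case ambiguities have been studied in detail for scalar linear arrays [14], [15]. To our knowledge, no guarantee valid for all polarizations on an LES vector sensor array exceeds $M$ by more than a constant.

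The CP model treats $\mathbf A$ and $\mathbf B$ as unrelated. On a linear array, however, the angle between a source and the axis is measured twice: by the phase progression in $\mathbf A$, and by the field geometry in $\mathbf B$. We ask how many sources this redundancy is worth in the worst case.

For noise-free data, spacing at most half a wavelength, and distinct angles to the axis, it asymptotically doubles (1). Under the same assumptions, it raises the guarantee for fully coherent sources to $M$, compared with at most six from (2) and about $M/2$ from spatial smoothing [16]. We also prove matching converses and give a recovery procedure.

Section II presents the model. Section III determines the shortest relations among the steering vectors. Section IV applies this result to DOA estimation, and Section V concludes. The longer proofs are in the appendices.

## II. SYSTEM MODEL

The sensors lie at the known positions $m\Delta$, $m=0,\dots,M-1$, on the vertical axis, with $0<\Delta\le\lambda/2$. A DOA has azimuth $\phi$ and elevation $\psi$. Set

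$$t=\sin\psi,\quad \kappa=2\pi\Delta/\lambda,\quad z=e^{j\kappa t},\quad \mathbf a(t)=[1,z,\dots,z^{M-1}]^T .$$

If $\Delta=\lambda/2$, the directions $t=\pm1$ alias and are excluded throughout. Thus $z$ always determines $t$.

With $\boldsymbol\theta_1=[-\sin\phi,\cos\phi,0]^T$ and $\boldsymbol\theta_2=[-t\cos\phi,-t\sin\phi,\cos\psi]^T$, the response of one sensor is [1]

$$\mathbf b=\begin{bmatrix}\mathbf e\\ \mathbf h\end{bmatrix}=\begin{bmatrix}\boldsymbol\theta_1&\boldsymbol\theta_2\\ \boldsymbol\theta_2&-\boldsymbol\theta_1\end{bmatrix}\begin{bmatrix}p_1\\p_2\end{bmatrix},$$

where $(p_1,p_2)\ne(0,0)$ specifies the polarization and the complex scale. The steering vector is $\mathbf d=\mathbf a(t)\otimes\mathbf b$. The data from $N$ noise-free snapshots are

$$\mathbf Y=\sum_{k=1}^K\mathbf d_k\mathbf s_k^T=(\mathbf A\odot\mathbf B)\mathbf S^T, \tag{3}$$

with unknown deterministic nonzero waveforms $\mathbf s_k\in\mathbb C^N$. We assume that

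*A1) the sources have distinct elevations.*

For an LES array with $K\ge M\ge2$, this is the assumption $k_{\mathbf A}=M$ of [7]. Some such restriction is necessary. Sources at one elevation share $\mathbf a(t)$, so additional sensors do not help to separate them.

We call (3) *identifiable* if every representation of $\mathbf Y$ by at most $K$ sources has the same terms $\mathbf d_k\mathbf s_k^T$, up to order. The competing sources need not satisfy A1).

We use the classical spinor form of the Riemann–Silberstein vectors $\mathbf e\pm j\mathbf h$; see [17]. Define

$$\mathcal L(\mathbf f)=-j\begin{bmatrix}-f_1+jf_2&f_3\\f_3&f_1+jf_2\end{bmatrix},\qquad \mathbf w=\begin{bmatrix}\sqrt{1+t}\,e^{-j\phi/2}\\ \sqrt{1-t}\,e^{j\phi/2}\end{bmatrix}.$$

Direct calculation gives $\mathbf e\pm j\mathbf h=(p_1\mp jp_2)(\boldsymbol\theta_1\pm j\boldsymbol\theta_2)$ and $\mathcal L(\boldsymbol\theta_1+j\boldsymbol\theta_2)=\mathbf w\mathbf w^T$. From the output $(\mathbf e_m,\mathbf h_m)$ of sensor $m$, form

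$$\mathbf H_m^+=\mathcal L(\mathbf e_m+j\mathbf h_m),\qquad \mathbf H_m^-=\mathcal L\big(\overline{\mathbf e_{M-1-m}-j\mathbf h_{M-1-m}}\big).$$

This change of variables is invertible. It transforms $\sum_k\mathbf d_k$ into

$$\mathbf H_m^\pm=\sum_k c_k^\pm z_k^m\,\mathbf w_k\mathbf w_k^T,\qquad 0\le m<M, \tag{4}$$

where $c^+=p_1-jp_2$ and $c^-=z^{1-M}\,\overline{(p_1+jp_2)}$. These two *helicity* amplitudes can be prescribed freely. Waves with $c^-=0$ are circularly polarized with a common spin.

The DOAs on the sphere correspond bijectively to the complex lines $\mathbb C\mathbf w\subset\mathbb C^2$, and

$$t=\tau(\mathbf w)\triangleq\frac{|w_1|^2-|w_2|^2}{|w_1|^2+|w_2|^2}. \tag{5}$$

The redundancy described in Section I is the identity $z=e^{j\kappa\tau(\mathbf w)}$.

## III. LINEAR DEPENDENCE OF THE STEERING VECTORS

A *relation of length $n$* is an identity $\sum_{k=1}^n\mathbf d_k=\mathbf 0$ among steering vectors with distinct DOAs, the coefficients being absorbed in the $\mathbf b_k$. It *splits* if

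$$\sum_{k:\,t_k=t}\mathbf b_k=\mathbf 0\quad\text{for every }t.$$

Splitting relations are sums of single-sensor relations, which are studied in [4]. Let $\sigma=\sigma(M,\Delta)$ be the largest integer such that every relation of length at most $\sigma$ splits. In particular, any $\sigma$ steering vectors with distinct elevations are independent. Lemma 1 of [7], with $k_{\mathbf B}\ge3$, guarantees this for $M+2$ vectors.

Our first tool is the standard duality of generalized Reed–Solomon codes [18]. The degree of a polynomial vector or matrix is the largest degree of its entries, and a negative degree bound means that it vanishes.

*Lemma 1:* Let $z_1,\dots,z_n$ be distinct and $\omega(z)=\prod_i(z-z_i)$. Vectors or matrices $\mathbf X_i$ satisfy $\sum_i z_i^m\mathbf X_i=\mathbf 0$ for $0\le m<L$ if and only if there is a polynomial $\mathbf P$ of degree at most $n-L-1$ with $\mathbf P(z_i)=\omega'(z_i)\mathbf X_i$ for all $i$.

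*Proof:* The interpolant of degree less than $n$ satisfies

$$\frac{\mathbf P(z)}{\omega(z)}=\sum_i\frac{\mathbf X_i}{z-z_i}=\sum_{m\ge0}z^{-m-1}\sum_i z_i^m\mathbf X_i$$

for large $|z|$. Compare the orders at infinity. $\square$

The second tool limits how often the two measurements of elevation can agree along a polynomial curve. Rolle's theorem is used here as in the theory of fewnomials [19].

*Lemma 2:* Let $\mathbf q=[q_1,q_2]^T$ have coprime polynomial entries and degree $d$. Then

$$\tau\big(\mathbf q(e^{j\kappa t})\big)=t \tag{6}$$

has at most $4d+1$ solutions in $[-1,1]$.

*Proof:* Write $f(x)=\kappa\tau(\mathbf q(e^{jx}))=T_1(x)/T_2(x)$, where $T_1,T_2$ are real trigonometric polynomials of degree at most $d$ and $T_2>0$. Then $T_2^2(1-f')$ is a trigonometric polynomial of degree at most $2d$. It is nonzero because $f$ is periodic, so it has at most $4d$ zeros in $(-\pi,\pi)$. By Rolle's theorem, $x-f(x)$ has at most $4d+1$ zeros in $[-\kappa,\kappa]$. $\square$

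*Lemma 3:* For every $d\ge1$ there is $\kappa_d\in(0,\pi)$ with the following properties. If $\kappa<\kappa_d$, the bound of Lemma 2 is not attained. If $\kappa_d<\kappa\le\pi$, some $\mathbf q$ of degree at most $d$, nonzero on the unit circle, gives $4d+1$ distinct solutions of (6) in $(-1,1)$.

*Proof:* See Appendix A. $\square$

*Lemma 4:* Every linear array of $M$ vector sensors at distinct positions, equally spaced or not, has a relation of length $2M+2$ with distinct elevations in which any $M$ of the scalar steering vectors are independent.

*Proof:* See Appendix B. $\square$

*Theorem 1:* For the LES array of Section II, $\sigma\in\{2M,2M+1\}$. Moreover:

1. If $M$ is odd, then $\sigma=2M+1$.
2. If $M$ is even, let $\Delta_M=\lambda\kappa_{M/2}/(2\pi)\in(0,\lambda/2)$. Then $\sigma=2M+1$ for $\Delta<\Delta_M$, and $\sigma=2M$ for $\Delta_M<\Delta\le\lambda/2$.
3. In all cases, there is a relation of length $\sigma+1$ with distinct elevations.

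*Proof:* See Appendix C. $\square$

For $M=1$ the theorem gives $\sigma=3$, in agreement with [4]. Each further sensor adds two to $\sigma$ on average.

## IV. APPLICATIONS TO UNIQUENESS IN DOA ESTIMATION

We combine Theorem 1 with the rank argument of Wax and Ziskind [2] and its usual converse (cf. [20]). The splitting property handles competitors that violate A1).

*Theorem 2:* Let $1\le\eta\le\min(K,N)$. For the array of Section II, every model (3) satisfying A1) and $\operatorname{rank}(\mathbf S)=\eta$ is identifiable if and only if

$$2K\le\sigma+\eta-1. \tag{7}$$

For an arbitrary linear array of $M$ vector sensors at distinct positions, there are unidentifiable models with distinct elevations, $k_{\mathbf A}=M$, and $\operatorname{rank}(\mathbf S)=\eta$ whenever $2K>2M+\eta$.

*Proof:* See Appendix D. $\square$

Equal spacing is therefore optimal among linear arrays when $M$ is odd, and within one source of optimal when $M$ is even.

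### A. Noncoherent Signals

For $\eta=K$, condition (7) reads $K\le\sigma-1$. At half-wavelength spacing, the guaranteed number under A1) is exactly

$$K_{\max}=\begin{cases}2M,&M\text{ odd},\\ 2M-1,&M\text{ even}.\end{cases}$$

Eleven sensors thus identify any 22 such sources. Condition (1) covers 12 when the sources share a circular polarization, and 15 at best.

For $K\le\sigma-1$, splitting also shows that every steering vector in the range of $\mathbf A\odot\mathbf B$ is proportional to one of its columns. Noise-free MUSIC therefore has no spurious nulls. No uniqueness theorem for the unconstrained CP model can reach this range, as the next result shows.

*Proposition 1:* Let $\Delta=\lambda/2$, $3K\ge4M+3$, and $N\ge K$. There are $K$ sources satisfying A1), with $\operatorname{rank}(\mathbf S)=K$, for which the CP decomposition (3) is not unique.

*Proof:* Set $d=K-M-1\ge1$, so that $K\le4d+1$. Take $\mathbf q$ from Lemma 3 and $K$ solutions $t_k$ of (6). By (5), there are DOAs with these elevations and $\mathbf w_k\propto\mathbf q(z_k)$. Lemma 1 gives nonzero $\gamma_k$ with $\sum_k\gamma_kz_k^m\mathbf w_k=\mathbf 0$ for $m<M$.

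Choose $c_k^-=0$ and $c_k^+=\gamma_k/w_{k,1}$, which is possible since $|t_k|<1$. Each symmetric matrix $\mathbf H_m^+$ in (4) then has zero first column, so it is a multiple of $\operatorname{diag}(0,1)$. Hence $\sum_k\mathbf d_k=\mathbf a_0\otimes\mathbf b_0$ for some $\mathbf a_0\in\mathbb C^M$, where $\mathbf b_0$ is a single-sensor response with $t=-1$. For any $\mathbf S$,

$$\mathbf Y=(\mathbf a_0\otimes\mathbf b_0)\mathbf s_1^T+\sum_{k\ge2}\mathbf d_k(\mathbf s_k-\mathbf s_1)^T .$$

This CP decomposition has at most $K$ terms, and none of its second-mode vectors is proportional to $\mathbf b_1$. $\square$

For $4M/3+1\le K\le\sigma-1$, the DOAs are thus always identifiable under A1), although CP uniqueness may fail.

### B. Coherent Signals

For $\eta=1$, condition (7) is $K\le M$ at every admissible spacing. This includes the case of a single snapshot. The usual multichannel Prony method cannot attain this number. It imposes only $6(M-K)$ linear equations on the $K$ free coefficients of a scalar annihilating filter, so it needs $K\le6M/7$.

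The rank-one matrices in (4) allow a two-channel filter of at most half that degree, as in minimal partial realization [21]. For either helicity, write the data of snapshot $l$ as

$$\mathbf H_m(l)=\sum_k c_{lk}z_k^m\mathbf w_k\mathbf w_k^T .$$

Let $\mathbf q^\perp=[q_2,-q_1]^T$, and proceed as follows.

*Step 1:* Find the least $\delta$ for which a nonzero $\mathbf x(z)=\sum_{i=0}^\delta\mathbf x_iz^i$, with $\mathbf x_i\in\mathbb C^2$, solves

$$\sum_{i=0}^{\delta}\mathbf H_{m+i}(l)\,\mathbf x_i=\mathbf 0,\qquad 0\le m<M-\delta,\quad 1\le l\le N. \tag{8}$$

Factor any such solution as $\mathbf x=g\,\mathbf q^\perp$, where $g$ is a scalar polynomial and $\mathbf q$ has coprime entries and degree $d$.

*Step 2:* Filter the data by $\mathbf q^\perp$ as in (8), and solve the Vandermonde system whose nodes are the roots of $g$. This yields the sources at those nodes. Subtract them from the data.

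*Step 3:* If $2d<M$, list the DOAs given by (6) and $\mathbf w\propto\mathbf q(z)$, and solve linearly for their amplitudes. If $2d\ge M$, form the $2M$ scalar moments in (13) below and apply Prony's method.

*Theorem 3:* For the array of Section II, assume A1) and $2K\le2M+k_{\mathbf S}-1$. Steps 1–3, applied in exact arithmetic to both helicities, recover all the terms of (3). In particular, they recover any $K\le M$ sources satisfying A1) from one snapshot.

*Proof:* See Appendix E. $\square$

When $k_{\mathbf S}=\operatorname{rank}(\mathbf S)$, the procedure reaches (7) to within one source. It uses only linear algebra, polynomial arithmetic, and root finding in one variable.

## V. CONCLUSION

For sources at distinct elevations and spacing at most half a wavelength, the worst-case identifiability of an LES vector sensor array is given by (7). The gain over the CP bounds comes from two properties absent from that model: the field of each helicity is a rank-one matrix, and that matrix determines the spatial phase.

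For even $M$, we have not computed $\Delta_M$, nor decided which of its two values $\sigma$ takes at $\Delta=\Delta_M$. The results concern exact data and all admissible source configurations. Generic configurations may allow more sources, and the sensitivity of the procedure to noise remains to be studied.

## APPENDIX A
## PROOF OF LEMMA 3

Let $\mathcal F_d$ consist of the functions $f=T_1/T_2$ with at least $4d+1$ distinct real fixed points, where $T_1,T_2$ are real trigonometric polynomials of degree at most $d$ and $T_2>0$. Define

$$\kappa_d=\inf_{f\in\mathcal F_d}\max_x|f(x)|.$$

If the bound of Lemma 2 is attained, the function in its proof belongs to $\mathcal F_d$ and satisfies $|f|\le\kappa$. Hence $\kappa\ge\kappa_d$.

Conversely, if $\kappa>\kappa_d$, take $f\in\mathcal F_d$ with $|f|<\kappa$. By the Fejér–Riesz theorem [22], a positive trigonometric polynomial of degree at most $d$ is $|q(e^{jx})|^2$ for a polynomial $q$ of degree at most $d$. Choose $|q_1|^2=\kappa T_2+T_1$ and $|q_2|^2=\kappa T_2-T_1$ on the unit circle. Then $\kappa\tau(\mathbf q(e^{jx}))=f(x)$, which gives the required solutions. It remains to show that $0<\kappa_d<\pi$.

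*Lower bound:* Suppose that $\max|f|\to0$ along a sequence in $\mathcal F_d$. Normalize the coefficient vectors of $(T_1,T_2)$ and pass to a convergent subsequence. Its limit is $(0,T)$ with $T\ne0$. The fixed points tend to zero, so repeated use of Rolle's theorem shows that $xT(x)$ vanishes there to order at least $4d+1$. This is impossible, since a zero of $T$ has order at most $2d$.

*Upper bound:* We start from the classical Padé approximant of the arctangent. Let $\Lambda$ be the Legendre polynomial of degree $2d$, with zeros $\pm y_1,\dots,\pm y_d$, $0<y_i<1$. Gauss quadrature at these nodes has weights $\mu_i>0$ and is exact on $[-1,1]$ up to degree $4d-1$ [22]. For $|x|<\pi$ and $s=\tan(x/2)$, apply it to $x=\int_{-1}^1 s(1+s^2y^2)^{-1}dy$. The result is

$$f_0(x)=\sum_{i=1}^d\frac{\mu_i\sin x}{\cos^2(x/2)+y_i^2\sin^2(x/2)}=\frac{T_1^0(x)}{T_2^0(x)},$$

where $T_2^0>0$ is the product of the denominators. Both $T_1^0$ and $T_2^0$ have degree at most $d$. Moreover, $T_2^0$ has $2d$ distinct complex zeros modulo $2\pi$, all of them poles of $f_0$.

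For $s\neq0$, the function $[1-\Lambda(y)^2/\Lambda(j/s)^2]/(1+s^2y^2)$ is a polynomial in $y$ of degree $4d-2$. Exactness of the quadrature gives

$$x-f_0(x)=\frac{s}{\Lambda(j/s)^2}\int_{-1}^1\frac{\Lambda(y)^2}{1+s^2y^2}\,dy .$$

Since $\Lambda(j/s)$ is real, $0<f_0(x)<x$ on $(0,\pi)$. As $f_0$ is odd and $f_0(\pi)=0$, we obtain $\max|f_0|<\pi$. The same formula gives $x-f_0(x)=O(x^{4d+1})$.

We now separate this multiple zero. The pairs $(T_1,T_2)$ form a real space of dimension $4d+2$. For every $\varepsilon>0$, some normalized pair therefore makes $xT_2-T_1$ vanish at $x=i\varepsilon$, $i=-2d,\dots,2d$. A subsequential limit as $\varepsilon\to0$ satisfies $xT_2-T_1=O(x^{4d+1})$.

For this limit, $T_1T_2^0-T_1^0T_2$ has degree at most $2d$ and a zero of order at least $4d+1$, so it vanishes identically. Thus $T_1=f_0T_2$, and $T_2$ vanishes at all $2d$ poles of $f_0$. The limit is consequently a nonzero multiple of $(T_1^0,T_2^0)$.

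For small $\varepsilon$ in the subsequence, after a change of sign if needed, we have $T_2>0$ and $\max|T_1/T_2|<\pi$. Hence $\kappa_d<\pi$. $\square$

## APPENDIX B
## PROOF OF LEMMA 4

Here $\mathbf a(t)$ is the scalar steering vector of the given linear array. We use only waves with $\mathbf e-j\mathbf h=\mathbf 0$. For $|t|<1$, the three distinct entries of $\mathbf w\mathbf w^T/w_1^2$ form the vector

$$\mathbf v(t,\phi)=[1,\zeta,\zeta^2]^T,\qquad \zeta=\sqrt{\tfrac{1-t}{1+t}}\,e^{j\phi}.$$

It suffices to find a relation among vectors $\mathbf a(t)\otimes\mathbf v(t,\phi)$.

For $\xi=(\alpha,\alpha',\phi,\phi')\in\mathbb C^2\times\mathbb R^2$, put $G_t(\xi)=\alpha\mathbf v(t,\phi)+\alpha'\mathbf v(t,\phi')$. Consider $t=0$ and $\xi^0=(1,j,0,\pi)$. Variations of $\alpha,\alpha'$ fill the kernel of the functional $\mathbf v\mapsto v_3-v_1$. This functional takes the values $2j$ and $-2$ on the derivatives with respect to $\phi$ and $\phi'$. The real differential of $G_0$ at $\xi^0$ is therefore bijective. For small $t$, there is thus $\xi(t)$ near $\xi^0$ with $G_t(\xi(t))=G_0(\xi^0)$ and with bijective differential.

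The entries of $\mathbf a(t)$ are linearly independent analytic functions. We can therefore choose distinct small $t_0,\dots,t_M$ such that any $M$ of the $\mathbf a(t_i)$ are independent. Then $\sum_i\gamma_i\mathbf a(t_i)=\mathbf 0$ with all $\gamma_i\ne0$. Define

$$\Phi=\sum_{i=0}^M\gamma_i\big[\alpha_i\,\mathbf a(t_i)\otimes\mathbf v(t_i,\phi_i)+\alpha_i'\,\mathbf a(t_i')\otimes\mathbf v(t_i',\phi_i')\big].$$

When $t_i'=t_i$ for all $i$, we have $\Phi=\sum_i\gamma_i\mathbf a(t_i)\otimes G_{t_i}(\xi_i)$. This vanishes at $\xi_i=\xi(t_i)$. Its differential in the $\xi_i$ is onto $\mathbb C^{3M}$ there, because the $\mathbf a(t_i)$ span $\mathbb C^M$.

By the implicit function theorem, $\Phi=\mathbf 0$ has a solution with nonzero amplitudes for every $(t_0',\dots,t_M')$ near $(t_0,\dots,t_M)$. A generic choice makes all $2M+2$ elevations distinct and any $M$ of the scalar steering vectors independent. $\square$

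## APPENDIX C
## PROOF OF THEOREM 1

Consider a relation of length $n$ that does not split. For at least one helicity, the matrices

$$\mathbf X(t)=\sum_{k:\,t_k=t}c_k\mathbf w_k\mathbf w_k^T$$

are not all zero. Retain only the $\nu$ elevations with $\mathbf X(t)\neq\mathbf 0$, and at these elevations only the waves with $c_k\ne0$. Let $\nu_1$, $\nu_2$, and $\nu_3$ count the retained elevations carrying one, two, and at least three waves. Then

$$n\ge\nu_1+2\nu_2+3\nu_3=2\nu-\nu_1+\nu_3. \tag{9}$$

By (4) and Lemma 1, there is a nonzero symmetric polynomial matrix $\mathbf P$ of degree at most $\nu-M-1$ whose value at each retained node is a nonzero multiple of $\mathbf X(t)$. This value has rank one at a node with one wave. It has rank two at a node with two waves, since the two vectors $\mathbf w_k$ are independent.

*a) Suppose that $\det\mathbf P\not\equiv0$.* Counting its zeros gives $\nu_1\le2(\nu-M-1)$. By (9), $n\ge2M+2$.

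*b) Suppose that $\det\mathbf P\equiv0$.* Then $\nu_2=0$. Divide the entries of $\mathbf P$ by their greatest common divisor $g$. The quotients satisfy $\tilde P_{11}\tilde P_{22}=\tilde P_{12}^2$, so $\tilde P_{11}$ and $\tilde P_{22}$ are coprime and both are squares. Consequently $\mathbf P=g\,\mathbf q\mathbf q^T$, where $\mathbf q$ has coprime entries and its degree $d$ satisfies

$$\nu\ge M+1+2d. \tag{10}$$

At a node with one wave, $\mathbf q(z_k)\propto\mathbf w_k$, so $t_k$ solves (6). Lemma 2 gives $\nu_1\le4d+1$. Combining this with (9) and (10),

$$n\ge2(M+1+2d)-(4d+1)+\nu_3=2M+1+\nu_3. \tag{11}$$

The two cases show that $\sigma\ge2M$. A relation with distinct elevations cannot split, so Lemma 4 gives $\sigma\le2M+1$.

If $n=2M+1$, we are in case b) with equality throughout. Then $\nu_3=0$ and $n=\nu=\nu_1=4d+1$. Thus the elevations are distinct, $M=2d$, and the bound of Lemma 2 is attained. This is impossible for odd $M$. By Lemma 3, it is also impossible for even $M$ with $\kappa<\kappa_{M/2}$.

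Conversely, let $M=2d$ and $\kappa>\kappa_d$. Lemma 3 supplies $\mathbf q$ and $2M+1$ DOAs with distinct elevations and $\mathbf w_k\propto\mathbf q(z_k)$. The matrix $\mathbf q\mathbf q^T$ has degree at most $M=(2M+1)-M-1$. Lemma 1 gives nonzero $c_k^+$ with $\sum_kc_k^+z_k^m\mathbf w_k\mathbf w_k^T=\mathbf 0$ for $m<M$. Taking $c_k^-=0$ yields a relation of length $2M+1$ that does not split. This proves 1) and 2).

Statement 3) follows from the equality analysis if $\sigma=2M$, and from Lemma 4 otherwise. $\square$

## APPENDIX D
## PROOF OF THEOREM 2

*Sufficiency:* Suppose also that $\mathbf Y=\sum_{i=1}^{K'}\mathbf d_i'\mathbf s_i'^T$ with $K'\le K$. Fix $k$, and extend $\mathbf s_k$ to a basis of the range of $\mathbf S$ using $\eta-1$ other columns. Choose $\mathbf u\in\mathbb C^N$ that annihilates those columns and satisfies $\mathbf s_k^T\mathbf u=1$.

The difference of the two expressions for $\mathbf Y\mathbf u$ involves at most $K-\eta+1+K'\le\sigma$ waves. After equal DOAs are merged and zero terms removed, it is either empty or a splitting relation. By A1),

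$$\mathbf b_k=\sum_{i:\,t_i'=t_k}(\mathbf s_i'^T\mathbf u)\,\mathbf b_i' .$$

Each of the $K$ true elevations therefore carries a competing source. Since $K'\le K$, each carries exactly one, and its steering vector is proportional to $\mathbf d_k$. The $\mathbf d_k$ are independent because $K\le\sigma$, so the terms of the two representations agree.

*Necessity:* Let $\sum_{k=1}^n\mathbf d_k=\mathbf 0$ have distinct elevations, and suppose that $n\le2K-\eta+1$. Put $\ell=\max(1,n-K)$, so that $\ell\le K-\eta+1$. Take the first $\min(K,n-1)$ of these waves as sources, and add sources at new elevations if needed to reach $K$. Choose nonzero waveforms of rank $\eta$ with $\mathbf s_1=\dots=\mathbf s_\ell$.

Subtracting $(\sum_{k=1}^n\mathbf d_k)\mathbf s_1^T=\mathbf 0$ from the data removes the first $\ell$ sources and introduces the $\ell$ unused waves of the relation. The model is thus not identifiable.

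If (7) fails, apply this construction with $n=\sigma+1$, using Theorem 1. For an arbitrary linear array, apply it with $n=2M+2$, using Lemma 4 and generic additional elevations. $\square$

## APPENDIX E
## PROOF OF THEOREM 3

Let $r=k_{\mathbf S}$. Since $1\le r\le K$, the hypothesis gives

$$K\le2M-1,\qquad 2\max(K-M,0)\le r-1. \tag{12}$$

Fix a helicity, discard the sources absent from it, and again write $K$ for the number remaining. Then (12) still holds, and any set of at most $r$ columns of $\mathbf C=[c_{lk}]$ is independent.

*Step 1:* Let $\mathcal N$ be the space of polynomial vectors $\mathbf x$ with $\mathbf w_k^T\mathbf x(z_k)=0$ for all $k$. Writing $\epsilon_k=\mathbf w_k^T\mathbf x(z_k)$, system (8) becomes

$$\sum_k c_{lk}\,\epsilon_k z_k^m\,\mathbf w_k=\mathbf 0,\qquad 0\le m<M-\delta .$$

Every element of $\mathcal N$ solves the system corresponding to its degree. A dimension count gives a nonzero element of degree at most $\lfloor K/2\rfloor$, so $\delta\le M-1$. By minimality, $\mathcal N$ has no nonzero element of degree less than $\delta$. Its elements of degree at most $\delta-1+i$ are thus determined by their coefficients of order at least $\delta$, and form a space of dimension at most $2\max(i,0)$.

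Let $\mathbf x$ solve (8), and put $E=\{k:\epsilon_k\ne0\}$. For each snapshot, Lemma 1 gives a polynomial vector $\mathbf y_l$ of degree at most $\delta-1+K-M$ with

$$\mathbf y_l(z_k)=\omega'(z_k)\,c_{lk}\,\epsilon_k\mathbf w_k .$$

Hence $\mathbf y_l^\perp\in\mathcal N$. These vectors span a space of dimension $\operatorname{rank}(\mathbf C_E)$, where $\mathbf C_E$ consists of the columns indexed by $E$. By (12), $\operatorname{rank}(\mathbf C_E)\le r-1$.

It follows that $|E|<r$, so the columns of $\mathbf C_E$ are independent. The equations with $m=0$ now force $E=\emptyset$. Thus $\mathbf x$ is a nonzero element of $\mathcal N$ of least degree.

*Step 2:* Put $\beta_k=\mathbf w_k^T\mathbf q^\perp(z_k)$ and $E_0=\{k:\beta_k\ne0\}$. The polynomial $g_0=\prod_{k\in E_0}(z-z_k)$ divides $g$, and $g_0\mathbf q^\perp\in\mathcal N$. Minimality gives $g\propto g_0$. Filtering by $\mathbf q^\perp$ produces

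$$\sum_{k\in E_0}z_k^m\,c_{lk}\beta_k\mathbf w_k,\qquad 0\le m<M-d .$$

Since $|E_0|=\delta-d<M-d$, the Vandermonde system determines every $c_{lk}\beta_k\mathbf w_k$. For each $k\in E_0$, one of these vectors is nonzero. It determines the DOA, and then $\beta_k$ and all the $c_{lk}$ follow.

*Step 3:* The remaining sources satisfy $\mathbf w_k\propto\mathbf q(z_k)$. If $2d<M$, Lemma 2 places them in a list of at most $4d+1\le2M-1$ DOAs with distinct elevations. By Theorem 1, the linear system for the amplitudes on this list has a unique solution.

Suppose now that $2d\ge M$. For $L\ge d$, consider the map $(U_1,U_2)\mapsto q_1U_1+q_2U_2$ on pairs of polynomials of degree less than $L$. By coprimality, its kernel has dimension $L-d$. It is therefore onto the polynomials of degree less than $L+d$.

Applying this fact with $L=M+d$ and then with $L=M$, we can write, for each $0\le i<2M$,

$$z^i=\mathbf q(z)^T\Big(\sum_{m=0}^{M-1}\mathbf U_{im}z^m\Big)\mathbf q(z)$$

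with $2\times2$ matrices $\mathbf U_{im}$. The residual data $\tilde{\mathbf H}_m(l)=\sum_k\tilde c_{lk}z_k^m\mathbf q(z_k)\mathbf q(z_k)^T$ then give the moments

$$\rho_i(l)=\sum_{m=0}^{M-1}\operatorname{tr}\big(\mathbf U_{im}\tilde{\mathbf H}_m(l)\big)=\sum_k\tilde c_{lk}z_k^i,\qquad 0\le i<2M. \tag{13}$$

The columns of $[\tilde c_{lk}]$ are nonzero multiples of the corresponding columns of $\mathbf C$.

Prony's method finds the least $p$ for which a nonzero $R(z)=\sum_{i=0}^pR_iz^i$ satisfies $\sum_iR_i\rho_{m+i}(l)=0$ for all $l$ and $0\le m<2M-p$. This $p$ is at most the number of remaining sources.

Suppose that the set $E_1$ of remaining sources with $R(z_k)\ne0$ is nonempty. Combine the snapshots so as to cancel $\min(r,|E_1|)-1$ of its members while retaining another. This gives a nontrivial relation among at most $\max(1,K-r+1)$ Vandermonde vectors with distinct nodes. By (12), their number is at most $2M-K$, while their length is $2M-p\ge2M-K$. This is a contradiction.

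The roots of $R$ are therefore exactly the remaining nodes. Their DOAs follow from $\mathbf w_k\propto\mathbf q(z_k)$, and their amplitudes from (13).

Every source appears in at least one helicity. Matching the two lists by DOA and inverting the change of variables of Section II recovers each term $\mathbf d_k\mathbf s_k^T$. $\square$
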